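# SMOOTHING MODELS FOR EXPONENTIAL FAMILIES: WHEN ARE THEY ASYMPTOTICALLY GAUSSIAN UNDER EVERY DESIGN?

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study exponential family regression on a generic domain. The canonical parameter is confined to a compact interval and to a roughness ball in a reproducing kernel Hilbert space with a bounded kernel. Let $p_k$ be the uniform error of interpolation in this space at the best $k$ knots. For any non-normal family, we prove that the regression is asymptotically equivalent to variance-stabilized Gaussian white noise under every design distribution if and only if $p_k^2\log k\to0$. For the normal family the necessary and sufficient condition is $p_k\to0$.

*Key words and phrases:* Asymptotic equivalence, Le Cam distance, reproducing kernel, Skorokhod embedding, smoothing spline.

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent pairs, where $x$ has a known distribution $F$ on a domain $\mathcal X$ and $y|x$ has density $\exp\{y\eta(x)-b(\eta(x))\}$ with respect to a fixed measure. Write $\mu=\dot b$ and $v=\ddot b$. A smoothing model places $\eta$ in a reproducing kernel Hilbert space $\mathcal H$ and limits a quadratic roughness $J(\eta)$. The usual estimate minimizes minus the log likelihood plus a multiple of $J$ (cf. Wahba (1990)). We fix $M>0$ and a compact interval $I$, and denote by $\mathcal E_n$ the regression experiment with parameter set

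$$\Theta=\{\eta\in\mathcal H:\ J(\eta)\le M,\ \eta(\mathcal X)\subset I\}.\tag{1}$$

Gu and Qiu (1994) analyzed the penalized likelihood estimate on a generic domain through the eigenfunctions of $J$. Their linear approximation sees only the Fourier coefficients of $\eta$ plus uncorrelated errors of variance $1/n$, as if the data came from a Gaussian sequence model. Related reductions of this estimate to a quadratic problem are given by Cox and O'Sullivan (1990), Shang and Cheng (2013) and Marteau-Ferey, Ostrovskii, Bach and Rudi (2019). We ask when the model itself is Gaussian, for all inferential purposes at once.

Let $\dot\Gamma=v^{1/2}$, let $\{\phi_\nu\}$ be an orthonormal basis of $L_2(F)$, and let $\mathcal G_n$ be the white noise experiment

$$Z_\nu=\int\Gamma(\eta)\phi_\nu\,dF+n^{-1/2}\epsilon_\nu,\qquad\eta\in\Theta,\tag{2}$$

with independent standard normal $\epsilon_\nu$. We write $Z(\psi)$ for the corresponding observation of $\int\Gamma(\eta)\psi\,dF$. The Le Cam distance $\Delta$ between two experiments is the infimum of those $\epsilon$ for which each can be simulated from the other, by a Markov kernel not involving $\eta$, with total variation error at most $\epsilon$. It bounds the difference of attainable risks for all losses with values in $[0,1]$ (cf. Le Cam and Yang (2000)).

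Published results giving $\Delta\to0$ in such models rely on the geometry of the domain. For normal responses, Brown and Low (1996) and Brown, Cai, Low and Zhang (2002) treat an interval, Reiß (2008) a cube, Kroll (2025) a sphere, and Jirak, Meister and Rohde (2026) additive models. For general exponential families, Grama and Nussbaum (1998) treat equally spaced points on an interval and Hölder smoothness above $1/2$. Brown and Zhang (1998) give counterexamples to equivalence at smoothness $1/2$. The sharpest couplings for non-normal data are tied to dyadic partitions, and Ray and Schmidt-Hieber (2018) discuss the resulting difficulty in higher dimensions.

In this article we determine exactly which spaces with a bounded kernel give $\Delta(\mathcal E_n,\mathcal G_n)\to0$ for every $F$. The answer depends only on how well the functions in $\mathcal H$ can be interpolated. It is the same for all non-normal families, and differs by a logarithm from the answer for the normal family. Nothing is assumed about eigenfunctions, the geometry of $\mathcal X$, or the regularity of $F$.

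Cubic spline logistic regression will serve as an illustration. There $\mathcal X=[0,1]$, $b(\eta)=\log(1+e^\eta)$, $J(\eta)=\int_0^1\ddot\eta^2dx$ and $\Gamma=2\arcsin\mu^{1/2}$.

## 2. Asymptotic Analysis

### 2.1. Assumptions and a measure of smoothness

Two assumptions are in force throughout.

**Assumption A.1.** The family is nondegenerate, and $I$ is a compact interval of positive length in the interior of the natural parameter space.

**Assumption A.2.** $\mathcal X$ is a standard Borel space, and $\mathcal H$ is a separable Hilbert space of measurable functions with a bounded reproducing kernel $R$. $J(g)$ is the squared distance from $g$ to a finite dimensional subspace of $\mathcal H$ containing the constants.

We scale the norm of $\mathcal H$ so that $\|g\|_\infty\le\|g\|$. The set $\Theta$ is bounded in $\mathcal H$, since all norms on the null space of $J$ are equivalent. With $R_x=R(x,\cdot)$, define the nonincreasing sequence

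$$\begin{aligned}p_k&=\inf_{z_1,\ldots,z_k}\sup\{\|g\|_\infty:\ \|g\|\le1,\ g(z_1)=\cdots=g(z_k)=0\}\\&=\inf_{z_1,\ldots,z_k}\sup_x\ \mathrm{dist}(R_x,\mathrm{span}\{R_{z_1},\ldots,R_{z_k}\}).\end{aligned}\tag{3}$$

This is the worst case error of spline interpolation at the best $k$ knots. For cubic splines $p_k=O(k^{-3/2})$.

The embedding of $\mathcal H$ in $L_2(F)$ is Hilbert–Schmidt, so $\Theta$ is totally bounded in $L_2(F)$. For fixed $n$, the laws in both experiments are uniformly continuous in total variation as functions of $\eta\in\Theta\subset L_2(F)$. It therefore suffices to prove upper bounds on $\Delta$ uniformly over finite subsets of $\Theta$. In such proofs we take $\Theta$ finite and let $\mathcal S$ be its span. The positive constants $c,C$ never depend on $n$, $F$ or this finite set.

### 2.2. Local approximation and localization

Call a triple $(\mathcal Y,L,\|\cdot\|_*)$ *admissible* if $\mathcal Y\subset\mathcal X$ is measurable, $L\ge1$, $nF(\mathcal Y)\le e^L$, and $\|\cdot\|_*$ is a Euclidean norm on $\mathcal S$ with $|g(x)|\le\|g\|_*$ for almost all $x\in\mathcal Y$. As $\mathcal S$ is finite dimensional, one null set serves for all $g$, and we discard it.

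**Theorem 1.** *Let $(\mathcal X_l,L_l,\|\cdot\|_l)$ be finitely many admissible triples whose sets partition $\mathcal X$. Fix $\tilde\eta\in\Theta$, and let $\mathcal A$ be $\mathcal E_{n'}$ or $\mathcal G_{n'}$ with $n'\ge n/2$. On the set of $\eta\in\Theta$ for which $h=\eta-\tilde\eta$ satisfies*

$$n\int h^4dF+\sum_lL_l\|h\|_l^2\le\delta,\tag{4}$$

*one has $\Delta(\mathcal A\otimes\mathcal E_n,\mathcal A\otimes\mathcal G_n)\le C\delta^{1/2}$. For the normal family, (4) may be replaced by $\|h\|_*^2\le\delta$, where $\|\cdot\|_*$ is any Euclidean norm on $\mathcal S$ dominating the $L_\infty(F)$ norm.*

**Theorem 2.** *Let $(\mathcal Y,L,\|\cdot\|_*)$ be admissible. In each of $\mathcal E_n$ and $\mathcal G_n$ there is a confidence set in $\Theta$, with coverage at least $1-e^{-L}$, such that the difference $h$ of any two of its members satisfies*

$$n\int_{\mathcal Y}h^4dF\le C(L\|h\|_*^2+e^{-L}).$$

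The proofs are in §2.5 and §2.6. It is essential below that $L$ enters both theorems only to the first power.

The two are combined by sample splitting, as in Nussbaum (1996). Divide the sample into three parts of nearly equal size. Suppose that any part, in regression or white noise form, provides an estimate $\tilde\eta\in\Theta$ for which the hypothesis of Theorem 1 holds except with probability $\alpha$. Use one part for $\tilde\eta$, a second as $\mathcal A$, and convert the third by the kernels of Theorem 1. Three such steps convert all the parts, and independent white noise experiments combine by sufficiency. Hence

$$\Delta(\mathcal E_n,\mathcal G_n)\le3(C\delta^{1/2}+\alpha).\tag{5}$$

A triple admissible for $n$ is admissible for each part, and replacing the size of a part by $n$ in Theorem 2 changes only the constant.

### 2.3. Main result

**Theorem 3.** *Assume* A.1 *and* A.2*, and let $\Theta$ be given by* (1).

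(a) *If the family is not normal, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$ for every $F$ if and only if $p_k^2\log k\to0$.*

(b) *If the family is normal, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$ for every $F$ if and only if $p_k\to0$.*

Necessity is proved in §2.4.

**Proof of sufficiency.** Fix $F$. If $p_k\to0$, the embedding of $\mathcal H$ in $L_\infty(F)$ is a limit of finite rank maps, hence compact. So for each $\epsilon>0$ there is $K_\epsilon<\infty$, depending on $F$, with

$$\|g\|_{L_\infty(F)}^2\le\epsilon\|g\|^2+K_\epsilon\int g^2dF,\qquad g\in\mathcal H.\tag{6}$$

Otherwise a sequence bounded in $\mathcal H$ would converge in $L_\infty(F)$ to a function of norm one with zero $L_2(F)$ norm.

For (b), apply Theorem 2 to $(\mathcal X,\log n,\|\cdot\|)$ and take $\tilde\eta$ in the confidence set. With probability at least $1-1/n$, $\int h^2dF\le C(n^{-1}\log n)^{1/2}$. Take the right side of (6) as $\|g\|_*^2$. Then (5) gives $\limsup\Delta\le C\epsilon^{1/2}$, and $\epsilon$ is arbitrary.

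For (a), we divide the domain into layers so that each layer is charged only for the logarithm of its own sample size.

*Step 1: seminorms for the layers.* Put $L_l=(5/4)^l$, $m_l=e^{L_l}$ and $k_l=\lfloor m_l^{1/20}\rfloor$. Given $\epsilon\in(0,1)$, choose $l_0$ so large that

$$p_{k_l}^2<\epsilon/L_l\ \text{ and }\ lk_l\le m_l^{1/10}\quad(l\ge l_0),\qquad\sum_{l\ge l_0}L_l^{3/2}m_l^{-1/6}\le\epsilon.$$

For each $l\ge l_0$ choose $k_l$ knots whose squared interpolation error is at most $\epsilon/L_l$. Let $\Pi_l$ be the projection in $\mathcal H$ onto the span of the $R_z$ at the knots of levels $l_0,\ldots,l$. Its rank is at most $m_l^{1/10}$.

The components $g_j=(\Pi_{j+1}-\Pi_j)g$ vanish at the knots of level $j$, so $\|g_j\|_\infty^2\le\epsilon\|g_j\|^2/L_j$. Also $g-\Pi_lg=\sum_{j\ge l}g_j$ uniformly on $\mathcal X$. Since $\sum_{i\ge0}(4/5)^{i/2}<10$, the Cauchy–Schwarz inequality gives

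$$\|g-\Pi_lg\|_\infty^2\le J_l(g):=10\epsilon L_l^{-1/2}\sum_{j\ge l}L_j^{-1/2}\|g_j\|^2.$$

Changing the order of summation,

$$\sum_{l\ge l_0}L_lJ_l(g)\le100\epsilon\|g\|^2.\tag{7}$$

*Step 2: the partition.* Let $n>m_{l_0}$, let $l_1$ be the first index with $m_{l_1}\ge n$, and put $\mathcal Y_{l_1}=\mathcal X$. We proceed downwards. Given $l>l_0$ and $\mathcal Y_l$ with $nF(\mathcal Y_l)\le m_l$, define on $\mathcal S$ the positive definite form

$$T_l(g)=J_l(g)+m_l^{-2/3}\,n\int_{\mathcal Y_l}g^2dF+m_l^{-1}\|g\|^2.$$

On the subspace $\{g\in\mathcal S:\Pi_lg=0\}$ we have $\|g\|_\infty^2\le T_l(g)$. Let $\{e_j\}$ be a $T_l$-orthonormal basis of its $T_l$-orthogonal complement, which has dimension at most $m_l^{1/10}$. Then

$$g(x)^2\le\Big\{1+\sum_je_j(x)^2\Big\}T_l(g),\qquad g\in\mathcal S.$$

Put $\mathcal Y_{l-1}=\{x\in\mathcal Y_l:\sum_je_j(x)^2>1\}$. By Markov's inequality,

$$nF(\mathcal Y_{l-1})\le m_l^{2/3+1/10}\le m_l^{4/5}=m_{l-1}.$$

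With $\mathcal X_l=\mathcal Y_l\setminus\mathcal Y_{l-1}$ and $\|g\|_l^2=2T_l(g)$, the triple $(\mathcal X_l,L_l,\|\cdot\|_l)$ is admissible. For the last layer take $\mathcal X_{l_0}=\mathcal Y_{l_0}$, and let $\|g\|_{l_0}^2$ be the right side of (6) with $\epsilon/L_{l_0}$ in place of $\epsilon$.

*Step 3: localization.* Apply Theorem 2 to all the triples $(\mathcal X_l,L_l,\|\cdot\|_l)$ and $(\mathcal Y_l,L_l,\|\cdot\|)$. Choose $\tilde\eta$ in the intersection of the confidence sets whenever it is nonempty. The intersection contains $\eta$ except with probability $2\sum_lm_l^{-1}\le2\epsilon$. When it does, the triples of the second kind and the Cauchy–Schwarz inequality give

$$n\int_{\mathcal Y_l}h^2dF\le C(m_lL_l)^{1/2},\qquad\int h^2dF\le C(n^{-1}\log n)^{1/2}.$$

Together with (7), this yields

$$\sum_lL_l\|h\|_l^2\le C\epsilon+C\sum_{l>l_0}L_l^{3/2}m_l^{-1/6}+o(1)\le C\epsilon+o(1),$$

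where $o(1)$ comes from the last layer and does not depend on the finite parameter set. The triples of the first kind then give

$$n\int h^4dF\le C\sum_l(L_l\|h\|_l^2+m_l^{-1})\le C\epsilon+o(1).$$

By (5), $\limsup\Delta\le C\epsilon^{1/2}$. ∎

If $\mathcal X$ is a bounded Borel subset of a Euclidean space, taking a fine net as knots shows that the condition in (a) holds whenever

$$\|R_x-R_{x'}\|^2=o\big(1/\log(1/|x-x'|)\big)\quad\text{uniformly as }|x-x'|\to0.\tag{8}$$

This covers every Hölder continuous kernel, in particular those of tensor product splines and thin plate splines on a cube of any dimension. The design may be discrete or singular.

For a given design the same tools provide a rate. Let $\mathcal N(\lambda)\ge1$ be the least constant with $\|g\|_{L_\infty(F)}^2\le\mathcal N(\lambda)\{\int g^2dF+\lambda J(g)\}$ on $\mathcal H$.

**Corollary.** *Under* A.1 *and* A.2*, for all $n\ge3$ and $\lambda>0$,*

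$$\Delta^2(\mathcal E_n,\mathcal G_n)\le C\log n\,\{n^{-1}\mathcal N(\lambda)^2\log n+\lambda\mathcal N(\lambda)\}.$$

**Proof.** Use the single triple $(\mathcal X,\log n,\|\cdot\|_*)$ with $\|g\|_*^2=\mathcal N\{\int g^2dF+\lambda J(g)\}+\|g\|^2/n$. By Theorem 2, except with probability $1/n$,

$$\|h\|_*^2\le C\mathcal N\{(n^{-1}\log n)^{1/2}\|h\|_*+n^{-1}+\lambda\}.$$

Hence $\|h\|_*^2\le C(n^{-1}\mathcal N^2\log n+\lambda\mathcal N)$. Apply Theorem 2 again to bound $n\int h^4dF$, and use (5). ∎

If $\mathcal N(\lambda)=O(\lambda^{-1/r})$ with $r>1$, the bound is small, apart from logarithms, when $\lambda\to0$ and $n\lambda^{2/r}\to\infty$. These are the conditions on $\lambda$ in Gu and Qiu (1994). The best $\lambda$ gives $\Delta^2=O(\log n\,(n^{-1}\log n)^{(r-1)/(r+1)})$. For cubic spline logistic regression with a design density bounded away from zero, $r=4$ and $\Delta=O(n^{-3/10}\log^{4/5}n)$.

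### 2.4. Proof of necessity in Theorem 3

(a) As $b$ is analytic and not quadratic, there is an interior point $\eta_*$ of $I$ with $\dot v(\eta_*)\ne0$. For some $\rho>0$, $\eta_*+g\in\Theta$ whenever $\|g\|\le\rho$. Suppose that $p_k\ge c(\log k)^{-1/2}$ for infinitely many $k$.

*Step 1: spikes.* Let $\mathcal Z\subset\mathcal X$ be finite. Take such a $k$ large enough that $N=k-|\mathcal Z|+1\ge k^{1/2}$. Consider the volume spanned by $R_{z_1},\ldots,R_{z_N}$ after projection onto the orthogonal complement of $\{R_z:z\in\mathcal Z\}$. Its supremum over $z_1,\ldots,z_N$ is finite, and it is positive because $p_k>0$. Choose points attaining at least half of the supremum.

Each $R_{z_j}$ is then at distance at least $p_k/2$ from the span of the $R_z$ at the other $k$ points, those of $\mathcal Z$ included. Otherwise, by (3), moving $z_j$ would more than double the volume. Rescaling the residuals gives $g_1,\ldots,g_N$ with $\|g_j\|\le\rho$ such that $g_j$ vanishes on $\mathcal Z$ and at $z_i$ for $i\ne j$, while

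$$g_j(z_j)=\delta:=\gamma(\log N)^{-1/2},\qquad\gamma=\rho c/8^{1/2}.$$

Put $m=2\log N/\{\Gamma(\eta_*+\delta)-\Gamma(\eta_*)\}^2$.

*Step 2: the design.* Start with one point $z_0$ and $n_0=1$. At stage $s=1,2,\ldots$, apply Step 1 with $\mathcal Z$ the set of all points chosen so far and with $N=N_s\to\infty$. Choose $n_s>n_{s-1}$ so large that $Nm/n_s\le2^{-s}/n_{s-1}$, and give each new point mass $m/n_s$. The remaining mass goes to $z_0$. This defines $F$.

Take $n=n_s$ and the parameters $\eta_*+g_j$ of stage $s$. The later stages have total mass at most $2^{-s}/n$. Setting $g_j=0$ there changes the laws in both experiments by $o(1)$ in total variation, so we do so.

*Step 3: locating the spike.* Consider identifying $j$ under the uniform prior. In either experiment let $P_j$ be the law under $\eta_*+g_j$, let $P_0$ be the law under $\eta_*$, and put $\ell_j=\log(dP_j/dP_0)$. For $t>0$ the best success probability $\pi$ satisfies the bounds familiar from channel coding (cf. Verdú and Han (1994)),

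$$P_1(\ell_1>\log N+t)-e^{-t}\le\pi\le P_1(\ell_1>\log N-t)+e^{-t}.\tag{9}$$

For the lower bound, choose the largest $\ell_j$ and use $E_1e^{\ell_j}=1$ for $j\ne1$. For the upper bound, note that $P_j(\text{choose }j,\ \ell_j\le\log N-t)\le Ne^{-t}P_0(\text{choose }j)$ and average over $j$. We take $t=(\log N)^{1/4}$.

In $\mathcal G_n$, $\ell_1$ is normal under $P_1$ with mean $\log N$ and variance $2\log N$. Hence $\pi\to1/2$.

In $\mathcal E_n$, $\ell_1=\sum_i1(x_i=z_1)\{\delta y_i-b(\eta_*+\delta)+b(\eta_*)\}$. With $v$ and $\dot v$ evaluated at $\eta_*$,

$$E_1\ell_1=m\Big\{\frac{v\delta^2}2+\frac{\dot v\delta^3}3+O(\delta^4)\Big\},\qquad\log N=m\Big\{\frac{v\delta^2}2+\frac{\dot v\delta^3}4+O(\delta^4)\Big\}.$$

Thus $E_1\ell_1=\log N+(\gamma\dot v/6v)(\log N)^{1/2}+O(1)$. The variance is $(2+o(1))\log N$, and the third absolute central moments of the summands total $O(m\delta^3)=O(\log^{1/2}N)$. Lyapunov's theorem and (9) give

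$$\pi\to\Phi\big(\gamma\dot v/(6\sqrt2\,v)\big)\ne1/2,$$

where $\Phi$ is the normal distribution function. So $\Delta$ stays away from zero along $n_s$.

(b) Suppose $p_k\ge c$ for all $k$. Repeat Steps 1 and 2 with any interior $\eta_*$, $N=1$, $\delta=\rho c/2$ and $m=1$, and consider the pair $\eta_*$, $\eta_*+g_1$. In $\mathcal G_{n_s}$ its likelihood ratio has a fixed continuous law. In $\mathcal E_{n_s}$ the ratio equals one with probability at least $(1-1/n_s)^{n_s}\ge1/4$. For two-point experiments, convergence in $\Delta$ implies weak convergence of the likelihood ratio, so $\Delta\not\to0$. ∎

### 2.5. Proof of Theorem 1

We embed each response in a Brownian motion and then rotate the driving noise at each instant to make its covariance deterministic. Skorokhod embedding was used for asymptotic equivalence by Grama and Neumann (2006), under smoothness above $5/2$. Matching instantaneous covariances is the idea of the central limit theorem of Eldan, Mikulincer and Zhai (2020). The difficulty here is that the law of those covariances depends on the unknown $\eta$, and the auxiliary experiment $\mathcal A$ serves to remove this dependence.

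The rotations come from the following lemma. We write $|\cdot|$ for the Euclidean norm, $|g|_A^2=g^TAg$, and $I_d$ for the identity matrix. Part (ii) is a form of the matrix Fejér–Riesz factorization, and the basis used in its proof is borrowed from Fuchs and Caves (1995).

**Lemma.** *Let $A$ be a positive definite $d\times d$ matrix.*

(i) *If $|X(x)|\le1$ and $n\int XX^TdF\le A$, there is a measurable matrix function $Y(x)$ with $AY+Y^TA=XX^T$ and $n\int|Y(x)g|_A^2dF\le|g|^2$ for all $g$.*

(ii) *If $D$ is symmetric, $Q$ is positive definite and $|g^TDg|\le|g|_A|g|_Q$ for all $g$, there is $Y$ with $AY+Y^TA=D$ and $|Yg|_A\le|g|_Q$ for all $g$.*

(iii) *Let $\Lambda$ be $m\times d$ and $B\ge0$. Suppose $\Lambda^T\Lambda-B=AY+Y^TA$ and $B+\sigma I_d\ge\gamma A$ with $\sigma,\gamma>0$. Then there is an $(m+2d)\times d$ matrix $\bar\Lambda$ with $\bar\Lambda^T\bar\Lambda=B$ and, padding $\Lambda g$ with zeros,*

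$$|\bar\Lambda g-\Lambda g|\le2\sigma^{1/2}|g|+2\gamma^{-1/2}|Yg|_A.$$

**Proof.** In (ii) we may change coordinates so that $Q=I_d$. The function $\mathrm{tr}(Y^TAYS)$, integrated against $n\,dF$ in case (i), is convex in $Y$ and linear in $S$. By the minimax theorem (Fan (1953)), applied over the compact convex set $\{S\ge0,\ \mathrm{tr}\,S=1\}$, it suffices to find for each $S$ a solution $Y$ with value at most $\mathrm{tr}\,S/4$. By approximation we may take $S$ positive definite.

Write $S=\sum_je_je_j^T$ with $e_j^TAe_k=\alpha_j\delta_{jk}$. For symmetric $D$, let $Y$ have the symmetric matrix $Y_{jk}=e_j^TDe_k/(\alpha_j+\alpha_k)$ in the basis $\{e_j\}$. Then $AY+Y^TA=D$, and

$$\mathrm{tr}(Y^TAYS)=\frac12\sum_{j,k}\frac{(e_j^TDe_k)^2}{\alpha_j+\alpha_k}.$$

For (i) take $D=XX^T$, and put $H=\sum_j\alpha_j^{-1/2}e_je_j^T$, so that $HAH=S$. Since $\alpha_j+\alpha_k\ge2(\alpha_j\alpha_k)^{1/2}$, the last display is at most $(X^THX)^2/4\le|HX|^2/4$. Its integral is at most $\mathrm{tr}(HAH)/4=\mathrm{tr}\,S/4$.

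For (ii), diagonalize $(Y_{jk})$ orthogonally. This gives $S=\sum_kf_kf_k^T$ with $Yf_k=c_kf_k$. Then $f_k^TDf_k=2c_k|f_k|_A^2$, so the hypothesis gives $|Yf_k|_A\le|f_k|/2$. Square and sum over $k$.

For (iii), put $G=(B+\sigma I_d)^{1/2}$ and $K=G^{-1}AY$. Then $|Kg|\le\gamma^{-1/2}|Yg|_A$ and

$$(G+K)^T(G+K)=\Lambda^T\Lambda+\sigma I_d+K^TK.$$

Thus $G+K$ is invertible, and $O(G+K)g=(\Lambda g,\sigma^{1/2}g,Kg)$ defines an isometry $O$. Take $\bar\Lambda=OB^{1/2}$ and use $|(G-B^{1/2})g|\le\sigma^{1/2}|g|$. ∎

We also use the matrix Bernstein inequality with intrinsic dimension (Tropp (2015, Theorem 7.7.1)), in the following form. Let $\Xi_j$ be independent centered symmetric matrices with operator norms at most $K$, and let $\sum_jE\Xi_j^2\le V\le\sigma^2I_d$. Then for $t\ge\sigma+K/3$,

$$P\Big(\Big\|\sum_j\Xi_j\Big\|_{\rm op}\ge t\Big)\le8\Big(1+\frac{\mathrm{tr}\,V}{\sigma^2}\Big)\exp\Big\{-\frac{t^2/2}{\sigma^2+Kt/3}\Big\}.\tag{10}$$

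Since $\Delta\le1$, we may assume that $\delta$ is below a small constant. Then $|h(x)|\le\delta^{1/2}$ is small as well. Write $\tilde\mu=\mu(\tilde\eta)$ and $\tilde v=v(\tilde\eta)$.

*Step 1: embedding the responses.* Let $P_x$ be the law of $y-\tilde\mu(x)$ under $\tilde\eta$, and put $\beta(x)=\int z_+P_x(dz)\ge c$. In Skorokhod's embedding (cf. Kallenberg (2002, Chapter 14)), one draws $(U^-,U^+)$ from the law

$$P_x\{0\}\,\delta_{(0,0)}+\beta^{-1}(z^+-z^-)1(z^-<0<z^+)P_x(dz^-)P_x(dz^+).$$

If $\tau$ is the exit time of an independent Brownian motion $W$ from $(U^-,U^+)$, then $W(\tau)\sim P_x$ and $E\tau=\tilde v(x)$. By A.1 and Brownian scaling, $W(\tau)$ has an exponential moment and $\tau$ has moments of all orders, with bounds uniform in $x$. In particular $E\min(\tau,1)\ge c$.

We run these motions on a common clock $u$, with staggered starts and increasing speed. Under a base measure $P_0$, take the design, the pairs $(U_i^-,U_i^+)$, independent standard exponential times $S_i$, and an independent vector Brownian motion $\omega$. It has coordinates $\omega_1,\ldots,\omega_n$, together with $2d$ spare coordinates for each layer, where $d=\dim\mathcal S$. Define the standard Brownian motion $W_i$ by

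$$W_i\Big(\frac s{1-s}\Big)=\int_{S_i}^{S_i+s}\frac{d\omega_i(u)}{1-(u-S_i)},\qquad0\le s<1,$$

and let $\tau_i$ be its exit time. With $s=u-S_i$, put $w_i(u)=(1-s)^{-2}$ if $0\le s<1$ and $s/(1-s)<\tau_i$, and $w_i(u)=0$ otherwise. Then $\int w_i^{1/2}d\omega_i=W_i(\tau_i)$ and $\int w_i\,du=\tau_i$.

Put $y_i=\tilde\mu(x_i)+W_i(\tau_i)$, and define

$$\frac{dP_h^E}{dP_0}=\prod_i\exp\{h(x_i)y_i-b(\eta(x_i))+b(\tilde\eta(x_i))\},$$

$$\frac{dP_h^B}{dP_0}=\prod_i\exp\{h(x_i)W_i(\tau_i)-h(x_i)^2\tau_i/2\}.$$

The family $P_h^E$ is equivalent to $\mathcal E_n$ by sufficiency. Each $P_h^B$ is a probability measure, because exit times are finite under any drift. Under $P_h^B$, the motion $W_i$ has drift $h(x_i)$ until $\tau_i$.

In the $i$th factors, both exponents are at most $|h(x_i)W_i(\tau_i)|$, and they differ by at most $Ch(x_i)^2(1+\tau_i)$. The squared Hellinger distance between these factors is therefore at most $C\int h^4dF$. Hence

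$$\|P_h^E-P_h^B\|_{TV}^2\le Cn\int h^4dF\le C\delta.\tag{11}$$

*Step 2: moments of the weights.* Let $E_h$ denote expectation under $P_h^B$, and drop the index $i$. Given $x$, a factor of $dP_h^B/dP_0$ equals $1+h(x)W(\tau)+O(h(x)^2)$ in $L_2(P_0)$. Also $P_0(\tau>t|x)^{1/2}\le C(1+t)^{-4}$. By the Cauchy–Schwarz inequality,

$$P_h^B(\tau>t|x)=P_0(\tau>t|x)+h(x)E_0\{W(\tau);\tau>t|x\}+O\big(h(x)^2(1+t)^{-4}\big),$$

and the coefficient of $h(x)$ is $O((1+t)^{-4})$. For $j=1,2$,

$$E_h\{w(u)^j|x\}=\int_0^{\min(u,1)}e^{s-u}(1-s)^{-2j}P_h^B\Big(\tau>\frac s{1-s}\Big|x\Big)ds.$$

Here $(1-s)^{-1}=1+t$ when $t=s/(1-s)$. Put $q(u)=e^{-u}\min(u,1)$ and $\bar w_u(x)=E_0\{w(u)|x\}$. It follows that

$$\begin{gathered}E_h\{w(u)|x\}=\bar w_u(x)+\kappa_u(x)h(x)+O(q\,h(x)^2),\qquad E_h\{w(u)^2|x\}\le Cq,\\cq\le\bar w_u\le Cq,\qquad|\kappa_u|\le Cq,\end{gathered}\tag{12}$$

where $\kappa_u$ does not depend on $h$. The lower bound holds because $\bar w_u\ge e^{-u}E_0\{\min(\tau,u,1)|x\}\ge q\,E_0\{\min(\tau,1)|x\}$.

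*Step 3: a control variate.* From $\mathcal A$ we form a statistic $\xi(\psi)$, linear in $\psi$, with

$$E_\eta\xi(\psi)=n\int\psi\,\{h+O(h^2)\}dF,\qquad\mathrm{var}_\eta\,\xi(\psi)\le Cn\int\psi^2dF.\tag{13}$$

For regression data $(x_j',y_j')$, take $\xi(\psi)=(n/n')\sum_j\psi(x_j')\zeta_j$ with the bounded variables

$$\zeta_j=\{1(y_j'>\tilde\mu(x_j'))-P_{x_j'}(0,\infty)\}/\beta(x_j').$$

For white noise, take $\xi(\psi)=n\{Z(\psi\tilde v^{-1/2})-\int\psi\tilde v^{-1/2}\Gamma(\tilde\eta)dF\}$. In both cases (13) follows by Taylor expansion.

Now fix a layer $l$ and a time $u>0$, and write $L=L_l$. Identify $(\mathcal S,\|\cdot\|_l)$ with $\mathbb R^d$, so that $|h|$ stands for $\|h\|_l$. Let $X(x)$ represent evaluation at $x\in\mathcal X_l$, and put $X=0$ elsewhere. Then $|X|\le1$. Define

$$A_0=n\int XX^TdF,\qquad A=A_0+LI_d,\qquad D_u=\xi(\kappa_uXX^T),$$

and note that $\mathrm{tr}\,A_0\le e^L$. We claim that, for a suitable $C_1$, with probability at least $1-e^{-L}$,

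$$|g^T(D_u-E_\eta D_u)g|\le C_1qL^{1/2}|g|\,|g|_A\quad\text{for all }g.\tag{14}$$

To see this, let $\lambda=2^jL$ with $0\le j\le\lceil2L\rceil$, and multiply $q^{-1}(D_u-E_\eta D_u)$ on both sides by $(A_0+\lambda I_d)^{-1/2}$. For regression data, (10) applies with $K=\sigma^2=C/\lambda$ and $V=\sigma^2A_0(A_0+\lambda I_d)^{-1}$, so that $\mathrm{tr}\,V/\sigma^2\le e^L$. For white noise, the matrix is a limit in law of sums obeying the same bounds, by the central limit theorem.

Take $t$ to be a large multiple of $(L/\lambda)^{1/2}$. Outside an event of probability $e^{-L}$, the left side of (14) is then at most $Cq(L/\lambda)^{1/2}(g^TA_0g+\lambda|g|^2)$ for all these $\lambda$ and all $g$. For $|g|=1$, one of the $\lambda$ lies in $[|g|_A^2,2|g|_A^2]$, and (14) follows.

Among the parameters satisfying (4) and (14) for the observed $D_u$, choose $\eta'=\tilde\eta+h'$ minimizing $\int_{\mathcal X_l}h'^4dF$. By (12), (13) and the Cauchy–Schwarz inequality,

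$$|g^T(E_{\eta'}D_u)g|\le Cq\,|g|_A\Big(n\int h'^2(X^Tg)^2dF\Big)^{1/2}.$$

So part (ii) of the Lemma applies to $D_u$ with $Q=Cq^2(LI_d+n\int h'^2XX^TdF)$. It gives $Y_u'$, computed from $\mathcal A$ alone, with $AY_u'+Y_u'^TA=D_u$. Whenever the true $\eta$ satisfies (14), the choice of $h'$ ensures that

$$|Y_u'h|_A^2\le Cq^2\Big(L|h|^2+n\int_{\mathcal X_l}h^4dF\Big).\tag{15}$$

*Step 4: the rotation.* Let $\Lambda_u$ have rows $w_i(u)^{1/2}X(x_i)^T$ for those $i$ with $x_i\in\mathcal X_l$, and put $B_u=n\int\bar w_uXX^TdF$. Take $Y(x)$ from part (i) of the Lemma, with $Y=0$ off $\mathcal X_l$, and define

$$Y_u=\sum_iw_i(u)Y(x_i)-n\int\bar w_uY\,dF-\xi(\kappa_uY).$$

Then $\Lambda_u^T\Lambda_u-B_u=A(Y_u+Y_u')+(Y_u+Y_u')^TA$.

From now on $E_h$ includes the expectation over $\mathcal A$. By (12) and (13), the terms of first order in $h$ cancel in $E_hY_u$. Bounding the variance and the squared mean separately,

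$$E_h|Y_uh|_A^2\le C\Big(q+q^2n\int h^4dF\Big)\,n\int|Y(x)h|_A^2dF\le Cq|h|^2.\tag{16}$$

Since $B_u\ge cqA_0$, part (iii) of the Lemma applies with $\sigma=cqL$ and $\gamma=cq$. It gives $\bar\Lambda_u$ with $\bar\Lambda_u^T\bar\Lambda_u=B_u$, whose additional rows we assign to the spare coordinates of the layer. If no $\eta'$ exists in Step 3, let $\bar\Lambda_u$ be $B_u^{1/2}$ placed in those coordinates. All choices can be made measurably, for instance by taking $Y_u'$ of least Frobenius norm. Thus $\bar\Lambda_u$ is progressively measurable given $\mathcal A$, and does not involve the true $\eta$.

Whatever the value of $\mathcal A$, we have $|\bar\Lambda_uh-\Lambda_uh|^2\le2h^TB_uh+2|\Lambda_uh|^2$. Hence

$$E_h\{|\bar\Lambda_uh-\Lambda_uh|^2\,\big|\,\mathcal A\}\le Cq\,e^L|h|^2.\tag{17}$$

Use (17) when the true $\eta$ violates (14), and use (15) and (16) otherwise. This gives

$$E_h|\bar\Lambda_uh-\Lambda_uh|^2\le C\Big\{|h|^2+qL|h|^2+qn\int_{\mathcal X_l}h^4dF\Big\}.\tag{18}$$

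Integrate (18) over $u\le L$ and (17) over $u>L$. As $q(u)\le e^{-u}$,

$$E_h\int_0^\infty|\bar\Lambda_uh-\Lambda_uh|^2du\le C\Big(L_l\|h\|_l^2+n\int_{\mathcal X_l}h^4dF\Big).\tag{19}$$

*Step 5: the Gaussian experiment.* Different layers use disjoint coordinates of $\omega$. Let $a_u(h)$ be the vector obtained by assembling the $\bar\Lambda_uh$ of all layers. It is linear in $h$, and $\int_0^\infty|a_u(h)|^2du=n\int\tilde vh^2dF$ is deterministic. So under $P_0$, for any value of $\mathcal A$, the integrals $\int a_u(h)^Td\omega$ form a centered Gaussian process with covariance $n\int\tilde vhh'dF$. Define, conditionally on $\mathcal A$,

$$\frac{dP_h^G}{dP_0}=\exp\Big\{\int a_u(h)^Td\omega-\frac n2\int\tilde vh^2dF\Big\}.$$

By sufficiency, the resulting experiment is equivalent to $\mathcal A$ together with independent white noise having signal $\tilde v^{1/2}h$ and noise level $n^{-1/2}$.

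By Girsanov's theorem, the Kullback–Leibler divergence of $P_h^B$ from $P_h^G$, averaged over $\mathcal A$, is half the sum over $l$ of the left sides of (19). It is therefore at most $C\delta$. Finally, $\Gamma(\eta)-\Gamma(\tilde\eta)=\tilde v^{1/2}h+O(h^2)$, so replacing one signal by the other costs at most $C(n\int h^4dF)^{1/2}$ in total variation. Pinsker's inequality and (11) prove the first assertion of the theorem.

For the normal family no embedding is needed. Use the norm $\|\cdot\|_*$ on all of $\mathcal X$, and let $\Lambda$ have rows $X(x_i)^T$. Given the design, $\mathcal E_n$ is a standard Gaussian shift by $v^{1/2}\Lambda h$. Apply the Lemma with $A=A_0+I_d$, $B=A_0$, $\sigma=\gamma=1$ and the matrix $\sum_iY(x_i)-n\int Y\,dF$. This gives $E|\bar\Lambda h-\Lambda h|^2\le C|h|^2$. The shift by $v^{1/2}\bar\Lambda h$ is equivalent to $\mathcal G_n$ for every design, which proves the second assertion. ∎

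### 2.6. Proof of Theorem 2

We test each candidate against functions generated by the perceptron algorithm, which Zhang (2002) used to bound uniform covering numbers. Running it at all scales on a single budget avoids a second factor of $L$.

Let $\nu$ be the restriction of $nF$ to $\mathcal Y$, which we may assume nonzero. Let $X(x)\in\mathcal S$ represent evaluation at $x\in\mathcal Y$ in the norm $\|\cdot\|_*$, so that $\|X(x)\|_*\le1$.

*Step 1: a finite set of sites.* Draw $N=\lceil64e^{4L}\rceil$ points from $\nu/\nu(\mathcal Y)$. Consider the largest excess of the true mean of $(g-t)_+$ over its sample mean, for $\|g\|_*\le1$ and $0\le t\le1$. By symmetrization and contraction (Ledoux and Talagrand (1991, Chapter 4)), its expectation is at most $4N^{-1/2}$. Fix a realization $\mathcal Z$ attaining this bound. By homogeneity and Markov's inequality, for all $g\in\mathcal S$ and $t>0$,

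$$\max_{z\in\mathcal Z}|g(z)|\le t\quad\Longrightarrow\quad t\,\nu\{x:|g(x)|>2t\}\le e^{-L}\|g\|_*.\tag{20}$$

*Step 2: the confidence set.* Let $t_0$ be the length of $I$, and put $t_k=2^{-k}t_0$ for $1\le k\le K=\lceil2L\rceil$. Call the functions $\pm t_kX(z)$, $z\in\mathcal Z$, atoms. For $m\ge1$, let $\Psi_m$ consist of the functions

$$\psi(x)=\mathrm{sign}(g(x))\,1(|g(x)|>4t_k,\ x\in\mathcal Y),$$

where $k\le K$ and $g$ is a sum of $m$ atoms. Then $|\Psi_m|\le K(2KN)^m\le e^{CLm}$.

In $\mathcal E_n$ put $T(\psi)=\sum_iy_i\psi(x_i)$ and $f=\mu$. In $\mathcal G_n$ put $T(\psi)=nZ(\psi)$ and $f=\Gamma$. In both cases $c\le\dot f\le C$ on $I$. The confidence set consists of those $\eta\in\Theta$ for which

$$\Big|T(\psi)-\int\psi f(\eta)\,d\nu\Big|\le C_2\Big\{\Big(Lm\int\psi^2d\nu\Big)^{1/2}+Lm\Big\}\quad\text{for all }m\ge1,\ \psi\in\Psi_m.\tag{21}$$

By Bernstein's inequality, or the normal tail bound, and a union bound, its coverage is at least $1-e^{-L}$ when $C_2$ is large.

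*Step 3: its size.* Let $h=\eta-\eta'$ be the difference of two members. Start from $g=0$, and proceed through $k=1,\ldots,K$ as follows. While some $z\in\mathcal Z$ has $|(h-g)(z)|>t_k$, add the atom $t_k\,\mathrm{sign}((h-g)(z))X(z)$ to $g$. Each addition reduces $\|h-g\|_*^2$ by at least $t_k^2$.

Let $g_k$ be the function at the end of stage $k$, and $m_k$ the total number of atoms used by then, with $m_0=0$. Then $\sum_kt_k^2(m_k-m_{k-1})\le\|h\|_*^2$, so

$$\sum_kt_k^2m_k\le\tfrac43\|h\|_*^2.\tag{22}$$

By (20), the set $\mathcal B_k=\{x\in\mathcal Y:|(h-g_k)(x)|>2t_k\}$ satisfies $t_k\nu(\mathcal B_k)\le e^{-L}\|h\|_*$.

Let $\psi_k$ be the test function formed from $g_k$ and $t_k$, and put $a_k=\int\psi_k^2d\nu$. Outside $\mathcal B_k$, $\psi_k\ne0$ implies $\psi_kh>2t_k$, and hence $\psi_k\{f(\eta)-f(\eta')\}\ge ct_k$. Applying (21) to both members gives

$$t_ka_k\le C\{(Lm_ka_k)^{1/2}+Lm_k+\nu(\mathcal B_k)\},$$

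which is trivially true if $m_k=0$. Thus $t_k^2a_k\le C(Lm_k+e^{-L}\|h\|_*)$. Within $\mathcal Y$, the set $\{|h|>6t_k\}$ is contained in $\{\psi_k\ne0\}\cup\mathcal B_k$, so

$$t_k^4\,\nu\{|h|>6t_k\}\le Ct_k^2(Lm_k+e^{-L}\|h\|_*).$$

Now sum over $k$, using (22) and $|h(x)|\le t_0$. The set where $|h|\le6t_K$ contributes at most $Ce^{-3L}$. We obtain

$$\int h^4d\nu\le C(L\|h\|_*^2+e^{-L}\|h\|_*+e^{-3L})\le C(L\|h\|_*^2+e^{-L}).\qquad∎$$

## 3. Discussion and Concluding Remarks

The logarithm in Theorem 3(a) is due to skewness. Locating one spike among $N$ requires information $\log N$, and the chance of success changes over a window of width $(\log N)^{1/2}$. For a spike of height $\delta$, variance stabilization matches the information only up to a relative error of order $\delta$. The discrepancy matters once $\delta$ is of order $(\log N)^{-1/2}$. The theorem shows that when $\mathcal H$ cannot form such spikes, no decision problem under any design separates the two experiments asymptotically.

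The two conditions of Theorem 3 differ already on the circle. In terms of Fourier coefficients, let $J(\eta)=\sum_\nu|\nu|\log^{1+\beta}(1+|\nu|)\,|\eta_\nu|^2$ with $\beta>0$. The left side of (8) is $O(\log^{-\beta}(1/|x-x'|))$, so $p_k^2=O(\log^{-\beta}k)$. Averaging over $x$ in (3) bounds $p_k^2$ below by the sum of the eigenvalues of $R$ beyond the $k$th, which has the same order. Hence normal regression is asymptotically equivalent to white noise under all designs for every $\beta>0$, whereas logistic and Poisson regression are so exactly when $\beta>1$.

Fast growth of the eigenvalues of $J$, which drives the convergence rates of penalized likelihood, does not by itself give equivalence. In §2.4 the mass of each stage may be made as small as we please after its size is fixed. The eigenvalues of $J$ with respect to $L_2(F)$ can then grow faster than any power while equivalence fails.

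Our results concern the canonical link, a known design distribution, and parameters bounded away from the boundary of the natural parameter space. The convergence in Theorem 3 is asserted for each $F$, not uniformly in $F$. When the condition fails, the theorem provides some design under which (2) is not equivalent to the regression. It does not decide the question for a prescribed design.
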